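# EXACT MINIMAX BOUNDS FOR MULTIVARIATE LOCATION IN NONDEGENERATE MODELS WITH A BOUNDED VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax asymptotic mean squared error for an $m$-variate location parameter, $m\ge2$, is studied over all estimators. The error density is centrally symmetric with finite Fisher information, its variance is bounded in every direction, and all its $k$-dimensional marginal densities are bounded below at the center. No parametric form is assumed. There are three cases.

(i) For $k=1$ the minimax risk is determined exactly, without spherical symmetry. It has a Gaussian branch, a Laplace branch and an intermediate branch. On the last one, maximum likelihood for the least informative density is not minimax, and we construct an estimator that is.

(ii) For $k=2<m$ the minimax risk over the spherically symmetric densities is found in closed form. The formula fails in general without that symmetry.

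(iii) For $k\ge3$ and for $k=m=2$ the restriction at the center is of no use: the sample mean is always minimax.

*2020 Mathematics Subject Classification.* Primary 62F35, secondary 62H12.

*Key words and phrases.* Minimax variance, multivariate location, least informative distributions, spatial median, $L_p$-norm estimators.

## 1. Introduction

The minimax theory of robust estimation asks what asymptotic variance can be guaranteed when the error density is only known to lie in a given class. For a univariate location and a convex class, the answer is the reciprocal of the least Fisher information, and maximum likelihood for the least informative density attains it (*cf.* Huber [6, 7]). Multivariate versions usually rely on spherical symmetry, which makes the covariance matrices scalar (*cf.* Collins [3], Huber [7]). A bound on the covariance matrix alone leads to the Gaussian density without this assumption (*cf.* Başar [1], Luneva [9]).

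Vil'chevskiy & Shevlyakov [13, 14] solved the univariate problem under the two restrictions $f(0)\ge1/(2a)$ and $\sigma^2(f)\le\overline\sigma^2$. Their least informative density is

(i) Gaussian for $\overline\sigma^2/a^2\le2/\pi$,

(ii) Laplace for $\overline\sigma^2/a^2\ge2$, and

(iii) of Weber–Hermite type in between.

Shevlyakov & Lee [11] obtained three branches in $\mathbb R^m$ under the restriction $f(0)\ge1/(2a^m)$, with the $L_p$-norm estimators, $1\le p\le2$, as minimax procedures. Their theorem concerns the two-parameter family of spherical exponential-power densities. They also discussed the nonparametric class through its Euler equation.

In this paper, we determine how far that result extends. The literal extension fails, since the restriction on $f(0)$ can be met at an arbitrarily small cost in information. We therefore impose it on the marginals of dimension $k$, so that $k=m$ is the case of [11]. Our main result is the exact solution for $k=1$, where every projection of the error satisfies the univariate restrictions above. Both the parametric form and the spherical symmetry are removed. To our knowledge, only the Gaussian branch was previously known in this generality.

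The spherical variational problems are handled by Huber's method, and their extremals are classical ground states of Schrödinger operators. The difficulty lies in the nonspherical densities. Averaging over rotations shows that a spherical density minimizes the trace of the information matrix, but the risk is governed by the trace of its inverse. We control the latter by correcting the score in the tangential directions.

## 2. Problem Statement and Main Result

Let $\mathbf x_1,\dots,\mathbf x_n$ be a sample from a density $f(\mathbf x-\theta)$ on $\mathbb R^m$, $m\ge2$, where $f(-\mathbf x)=f(\mathbf x)$. Expectations are taken under $f$. We write

$$r=|\mathbf x|,\quad u=\mathbf x/r,\quad s=-\nabla f/f,\quad \mathbf I(f)=E\,ss^T,\quad I(f)=\operatorname{tr}\mathbf I(f).$$

We assume throughout that the information is finite, that is, $\sqrt f$ lies in the Sobolev space $H^1$. Integration by parts gives the Coulomb uncertainty inequality

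$$(m-1)E\,r^{-1}=E\,u^Ts\le I(f)^{1/2}.\tag{2.1}$$

For $m\ge3$, Hardy's inequality gives $(m-2)^2E\,r^{-2}\le I(f)$.

For a $k$-dimensional subspace $L$ with orthogonal projector $\Pi_L$, define the marginal density at the center by

$$f_L(0)=\liminf_{\varepsilon\downarrow0}\frac{\Pr(|\Pi_L\mathbf x|\le\varepsilon)}{\operatorname{vol}_k\{y\in L:|y|\le\varepsilon\}}.$$

For $1\le k\le m$, consider the classes

$$\mathcal F_k=\left\{f:\ f_L(0)\ge\frac1{2a^k}\ \text{ whenever }\dim L=k,\quad E\,\mathbf x\mathbf x^T\le\overline\sigma^2\,\mathrm{Id}\right\}.$$

The risk of an arbitrary sequence of estimators $T=(T_n)$ and the minimax risk are

$$R(T,f)=\sup_{M>0}\limsup_{n\to\infty}\sup_\theta E_\theta\min\left\{\frac nm|T_n-\theta|^2,M\right\},\qquad v_k=\inf_T\sup_{f\in\mathcal F_k}R(T,f).$$

If $T$ is translation equivariant and $\sqrt n(T_n-\theta)\to N(0,\mathbf V)$, then $R(T,f)=\operatorname{tr}\mathbf V/m$. The local asymptotic minimax theorem (*cf.* van der Vaart [12, Theorem 8.11]) gives, for every $T$,

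$$R(T,f)\ge\operatorname{tr}\mathbf I(f)^{-1}/m\ge m/I(f).\tag{2.2}$$

Call an odd function $h$ *regular* if it is $C^1$ off the origin, $|h|\le K(1+r)$ and $|\nabla h|\le K(r^{-1}+r^2)$. Treating $r\ge2|t|$ and $r<2|t|$ separately, we get

$$|h(\mathbf x-t)-h(\mathbf x)|\le K'|t|(r^{-1}+r^2),\qquad|t|\le1.\tag{2.3}$$

By dominated convergence, $Eh(\mathbf x-t)=-At+o(|t|)$ with $A=E\nabla h$. Suppose that $h$ is also the gradient of a convex function $\Phi$ and that $A$ is positive definite. Then the minimizer of $\sum_i\Phi(\mathbf x_i-\theta)$ is asymptotically normal with

$$\mathbf V=A^{-1}BA^{-1},\qquad B=E\,hh^T\tag{2.4}$$

(*cf.* Niemiro [10]). The choice $h=u$ gives the $L_1$-norm estimator, or spatial median (*cf.* Brown [2]). For it the term $r^2$ in (2.3) can be omitted, so no variance is needed.

Put

$$b_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma(\frac{m+1}2)},\qquad\beta_0=\frac1{ab_m},\qquad\phi(m)=(m+1)b_m^2.$$

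**Lemma 1.** *If $f_L(0)\ge1/(2a)$ for every line $L$, then*

$$E\,\frac{\mathrm{Id}-uu^T}r\ge\frac{\beta_0}m\,\mathrm{Id}.\tag{2.5}$$

*For spherical $f$, the hypothesis is equivalent to $(m-1)E\,r^{-1}\ge\beta_0$.*

*Proof.* Let $\omega$ be the uniform probability on the unit sphere, and let $C$ be positive semidefinite. Under $\omega(de)$, the density of $e^Tu$ at zero is $(m-1)b_m/2$. The mean of $e^TCe$ over the equator $e^Tu=0$ is $(\operatorname{tr}C-u^TCu)/(m-1)$. Hence, as $\varepsilon\downarrow0$,

$$\frac1{2\varepsilon}\int e^TCe\;\mathbf 1\{|e^T\mathbf x|\le\varepsilon\}\,\omega(de)\longrightarrow\frac{b_m}2\,\frac{\operatorname{tr}C-u^TCu}r.$$

The left side is at most a constant times $1/r$, so the expectations converge too. By Fubini's theorem and Fatou's lemma, their limit is at least $\operatorname{tr}C/(2am)$. This is (2.5). For spherical $f$, taking $C=\mathrm{Id}$ gives $f_L(0)=\frac12(m-1)b_mE\,r^{-1}$. □

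**Proposition 1.** *Let $\phi(m)\le\overline\sigma^2/a^2\le\infty$. Then $v_1=mb_m^2a^2$, and the spatial median is minimax in $\mathcal F_1$.*

*Proof.* For $h=u$, the matrix $A$ is the left side of (2.5), and $\operatorname{tr}B=1$. Thus $\operatorname{tr}\mathbf V\le m^2/\beta_0^2$, and the risk is at most $m/\beta_0^2=mb_m^2a^2$.

The Laplace density proportional to $e^{-\beta r}$ has

$$I=\beta^2,\qquad(m-1)E\,r^{-1}=\beta,\qquad E\,r^2=m(m+1)/\beta^2.\tag{2.6}$$

For $\beta=\beta_0$ it belongs to $\mathcal F_1$, and (2.2) gives the reverse inequality. □

The next statement rests on the classical fact that a point has zero capacity in dimension two or more.

**Proposition 2.** *Let $k\ge3$ or $k=m=2$. Then $v_k=\overline\sigma^2$ for every $a>0$, and the sample mean is minimax. The same holds in the subclass of spherical densities decreasing in $r$.*

*Proof.* The risk of the mean is at most $\overline\sigma^2$. By (2.2), it suffices to find densities $f_\delta$ in the subclass with $\limsup_{\delta\to0}I(f_\delta)\le m/\overline\sigma^2$. Let $g(r;\sigma)$ be the $N(0,\sigma^2\mathrm{Id})$ density. We use the subadditivity of $\int|\nabla f|^2/f$.

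For $k\ge3$ and small $\delta$, take

$$f_\delta=(1-\varepsilon)g(r;\overline\sigma)+\varepsilon g(r;\delta),\qquad\varepsilon=\frac{(2\pi)^{k/2}\delta^k}{2a^k}.\tag{2.7}$$

The second term alone meets the restriction at the center, and $I(f_\delta)\le m/\overline\sigma^2+m\varepsilon/\delta^2$.

For $k=m=2$, let $\chi(r)$ equal $1$ for $r\le\delta^2$, equal $\log(\delta/r)/\log(1/\delta)$ for $\delta^2\le r\le\delta$, and vanish for $r\ge\delta$. Take $f_\delta=(1-\varepsilon)g(r;\overline\sigma)+\chi^2/(2a^2)$, where $\varepsilon$ is the integral of the last term. Then $f_\delta(0)\ge1/(2a^2)$ and

$$I(f_\delta)\le\frac2{\overline\sigma^2}+\frac{4\pi}{a^2\log(1/\delta)}.\qquad\square$$

To treat the remaining cases, we combine several estimating functions. Let $\mathcal H$ be a finite-dimensional space of odd functions, real-analytic off the origin, that contains the coordinates $x_j$. Let $\mathbf h$ be the column formed by a basis, and put

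$$A=E\nabla\mathbf h,\qquad B=E\,\mathbf h\mathbf h^T,\qquad J=A^TB^{-1}A.$$

These moments are finite for the spaces used below. The matrix $B$ is invertible, since a nonzero analytic function vanishes only on a null set. For both spaces, Section 3 gives an estimator with asymptotic covariance $J^{-1}$ that does not require knowledge of $f$.

For all vectors $y,z$ we have $z^TJz\ge2y^TAz-y^TBy$. Choosing $y^T\mathbf h=z^T\mathbf x/\overline\sigma^2$ gives

$$J\ge\overline\sigma^{-2}\,\mathrm{Id}.\tag{2.8}$$

Letting $z$ run through the columns of a symmetric matrix $C$ and summing gives

$$\operatorname{tr}(CJC)\ge E\left[2\operatorname{div}(C\xi)-|\xi|^2\right]\tag{2.9}$$

for every vector field $\xi$ with components in $\mathcal H$.

**Theorem 2.1.** *For every $m\ge2$, the minimax risk in $\mathcal F_1$ is*

$$v_1=\begin{cases}\overline\sigma^2,&\text{for }\ \overline\sigma^2/a^2\le2/\pi,\\ m/I(f^*),&\text{for }\ 2/\pi<\overline\sigma^2/a^2<\phi(m),\\ mb_m^2a^2,&\text{for }\ \overline\sigma^2/a^2\ge\phi(m).\end{cases}$$

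*In the intermediate zone, $f^*=w^2(r)$ minimizes $I$ in $\mathcal F_1$ and satisfies both restrictions with equality. The function $w$ is positive and solves*

$$-4\left(w''+\frac{m-1}rw'\right)+\left(\mu r^2-\frac{2(m-1)\beta}r\right)w=\lambda w\tag{2.10}$$

*for some $\beta>0$, $\mu>0$ and $\lambda$. With $\psi=-2w'/w$ and $Q=r\psi'-\psi+\beta$, the estimator of Section 3 based on*

$$\mathcal H=\operatorname{span}\{x_j,\ \psi(r)u_j,\ Q(r)u_iu_ju_l:\ 1\le i,j,l\le m\}\tag{2.11}$$

*is minimax. In the first and third zones, the sample mean and the spatial median are minimax, respectively.*

*Proof.* In the first zone $g(r;\overline\sigma)\in\mathcal F_1$, and the assertion follows from (2.2). The third zone is Proposition 1. We treat the intermediate zone in three steps.

*Step 1: the least informative density.* Minimize $I(f)$ subject to

$$(m-1)E\,r^{-1}\ge\beta_0,\qquad E\,r^2\le m\overline\sigma^2.\tag{2.12}$$

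By Lemma 1, every member of $\mathcal F_1$ satisfies (2.12), and every spherical density satisfying (2.12) lies in $\mathcal F_1$.

Along a minimizing sequence, $\sqrt f$ is bounded in $H^1$ and $r\sqrt f$ is bounded in $L^2$. A subsequence of the square roots therefore converges weakly in $H^1$ and strongly in $L^2$. The first restriction passes to the limit by (2.1), in the form $(m-1)\int z^2/r\le2\|z\|_2\|\nabla z\|_2$ applied to differences. The second does so by Fatou's lemma. Thus a minimizer $f^*$ exists. Since $I$ is convex, averaging over rotations lets us take $f^*$ spherical.

A narrow Gaussian satisfies (2.12) strictly. Hence there are multipliers $\beta,\mu\ge0$, with complementary slackness, such that $f^*$ minimizes

$$\Lambda(f)=I(f)-2\beta(m-1)E\,r^{-1}+\mu E\,r^2=E|s-\beta u|^2-\beta^2+\mu E\,r^2$$

over all densities with finite information and variance. Both multipliers are positive:

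- If $\beta=\mu=0$, dilation shows that there is no minimizer.
- If $\mu=0<\beta$, then $f^*$ is the Laplace density with $\beta=\beta_0$. Its variance $\phi(m)a^2$ is too large.
- If $\beta=0<\mu$, then $\Lambda=E|s-\sqrt\mu\,\mathbf x|^2+2m\sqrt\mu$ and $f^*=g(r;\overline\sigma)$. Its marginal density at the center is too small.

So (2.12) holds with equalities. The minimum $\lambda=\Lambda(f^*)$ satisfies

$$\lambda>-\beta^2,\qquad I(f^*)=\lambda+2\beta\beta_0-\mu m\overline\sigma^2.\tag{2.13}$$

The Euler equation for $w=\sqrt{f^*}$ is (2.10). A zero of $w$ in $(0,\infty)$ would be a double zero, so $w>0$ there. The origin is a regular singular point with exponents $0$ and $2-m$. The singular solution has derivative of order $r^{1-m}$ and is excluded by $w\in H^1$. Hence $w$ is analytic on $[0,\infty)$ and $w(0)>0$. In terms of $\psi$, the equation reads

$$2\psi'+\frac{2(m-1)\psi}r-\psi^2=\lambda+\frac{2(m-1)\beta}r-\mu r^2,\qquad\psi(0)=\beta.\tag{2.14}$$

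*Step 2: the shape of the score.* Put $P=(\psi-\beta)/r$, so that $Q=r^2P'$. We claim that

$$0<P<\sqrt\mu,\qquad0<Q<\beta\qquad(r>0).\tag{2.15}$$

Equation (2.14) becomes

$$2rP'=\lambda+\beta^2-2mP+2\beta rP+r^2(P^2-\mu).\tag{2.16}$$

By (2.13), $P(0)>0$, and $P'>0$ at any zero of $P$. Thus $P>0$.

For $y=P-\sqrt\mu$ we have

$$2ry'=\ell(r)+y\,[-2m+2\beta r+r^2(P+\sqrt\mu)],\qquad\ell(r)=\lambda+\beta^2-2m\sqrt\mu+2\beta\sqrt\mu\,r.$$

Suppose that $r_1\ge0$ is the first point where $y\ge0$. Then $\ell(r_1)\ge0$, so $\ell>0$ beyond $r_1$. An integrating factor shows that $y>0$ beyond $r_1$. For large $r$ this gives $y'\ge ry^2/2$, and $y$ blows up at a finite point. This is impossible, so $P<\sqrt\mu$.

Let $W=r^{m-1}f^*$. Differentiating (2.16) gives

$$(WQ)'=rWG,\qquad(W(Q-\beta))'=WY,\tag{2.17}$$

where

$$G=\beta P+r(P^2-\mu),\qquad Y=r^2[(\psi/r)^2-\mu]-(m-1)\beta/r.$$

Since $G(0)>0$, the function $Q$ is positive for small $r>0$. Suppose that it has a first zero $r_1>0$. Then $G(r_1)\le0$, and

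$$G'=(\beta+2rP)P'+P^2-\mu<0\quad\text{wherever }Q\le0.$$

By (2.17), both $G$ and $Q$ become negative after $r_1$ and remain so. Hence $P\le P(r_1)<\sqrt\mu$ there, and (2.16) forces $P'\to-\infty$. This contradicts $P>0$.

Suppose finally that $Q$ first reaches $\beta$ at $r_1$. Then $Y(r_1)\ge0$, so $\psi(r_1)/r_1>\sqrt\mu$. Since $(\psi/r)'=(Q-\beta)/r^2$, we have $Y'>0$ from $r_1$ on, as long as $Q\ge\beta$. By (2.17), $Q>\beta$ on $(r_1,\infty)$, so $\psi/r$ increases there. This contradicts $\psi/r<\sqrt\mu+\beta/r$, and (2.15) is proved.

In particular, $Q<\beta<\psi$. Also $\psi'=P+Q/r$ is bounded, and $|Q'|\le K(1+r^2)$ by (2.17). Thus the functions in (2.11) are regular.

*Step 3: the bound for nonspherical densities.* Put $v=m/I(f^*)$. By (2.2), $v_1\ge v$. It remains to prove that $\operatorname{tr}J^{-1}\le mv$ for every $f\in\mathcal F_1$.

Suppose that $\operatorname{tr}J^{-1}>mv$, and put $C=mJ^{-1}/\operatorname{tr}J^{-1}$. Then

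$$\operatorname{tr}C=m,\qquad\operatorname{tr}(CJC)=m^2/\operatorname{tr}J^{-1}<I(f^*).\tag{2.18}$$

We first bound the condition number of $C$. The Laplace density with variance $\overline\sigma^2$ satisfies (2.12), so (2.6) gives $v\ge m\overline\sigma^2/(m+1)$. By (2.8), the eigenvalues of $J^{-1}$ are at most $\overline\sigma^2$. The smallest one therefore exceeds

$$mv-(m-1)\overline\sigma^2\ge\overline\sigma^2/(m+1).$$

Hence the eigenvalues $c_j$ of $C$ satisfy $\max c_j\le(m+1)\min c_j$.

Now put $c=u^TCu$ and consider the field

$$\xi=\psi u+\frac Qm\,\eta,\qquad\eta=u-c\,C^{-1}u.$$

Its components lie in $\mathcal H$, because $u_j=\sum_iu_i^2u_j$.

In an eigenbasis of $C$, set $y_j=c/c_j\in(0,m+1]$. Then $\eta_j=(1-y_j)u_j$ and $\sum_ju_j^2/y_j=1$. Consequently,

$$-u^T\eta=\sum_ju_j^2(y_j-1)=\sum_ju_j^2\frac{(y_j-1)^2}{y_j}\ge\frac{|\eta|^2}{m+1}.$$

Since $0<Q<\psi$, the correction does not lengthen the score:

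$$|\xi|^2\le\psi^2-\frac Qm\left(\frac{2\psi}{m+1}-\frac Qm\right)|\eta|^2\le\psi^2.\tag{2.19}$$

The field $C\eta=Cu-cu$ is orthogonal to $u$, and hence to $\nabla Q$. Moreover, $\operatorname{div}(Cu)=(m-c)/r$ and $\operatorname{div}(cu)=(m-1)c/r$. By the definition of $Q$,

$$\operatorname{div}(C\xi)=c\psi'+\frac{(m-c)\psi}r+\frac{(1-c)Q}r=\psi'+\frac{(m-1)\psi}r+\frac{\beta(1-c)}r.$$

Together with (2.14) and (2.19), this gives the pointwise inequality

$$2\operatorname{div}(C\xi)-|\xi|^2\ge\lambda+2\beta\,\frac{m-c}r-\mu r^2.$$

By (2.5), $E[(m-c)/r]\ge\beta_0$. Hence (2.9) and (2.13) yield

$$\operatorname{tr}(CJC)\ge\lambda+2\beta\beta_0-\mu m\overline\sigma^2=I(f^*),$$

which contradicts (2.18). □

**Corollary 2.1.** *Every $f\in\mathcal F_1$ satisfies the sharp inequality $\operatorname{tr}\mathbf I(f)^{-1}\le mv_1$. Among translation equivariant, asymptotically normal estimators, those of Theorem 2.1 are also minimax for $\det\mathbf V$, with the value $v_1^m$.*

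*Proof.* The inequality follows from (2.2), and the least informative density gives equality. For our estimators, $\det\mathbf V\le(\operatorname{tr}\mathbf V/m)^m\le v_1^m$. At the least informative density, every competitor has $\mathbf V\ge v_1\mathrm{Id}$ by the convolution theorem [12, Theorem 8.8]. □

Table 1 lists the constants, with the known case $m=1$ for comparison. The lower threshold is $2/\pi$ in every dimension, so the intermediate zone shrinks to a point as $m\to\infty$.

**Table 1.** The upper threshold and the risk on the Laplace branch

| $m$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\phi(m)$ | $2$ | $12/\pi^2$ | $1$ | $80/(9\pi^2)$ | $27/32$ | $2/\pi$ |
| $v_1/a^2$ | $1$ | $8/\pi^2$ | $3/4$ | $64/(9\pi^2)$ | $45/64$ | $2/\pi$ |

The remaining case $k=2<m$ calls for the score $\mathbf x/r^2$. It corresponds to the limit $p\to0$ of the $L_p$-norm methods and has been used in testing by Feng, Liu & Ma [4].

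**Theorem 2.2.** *Let $m\ge3$ and $\rho=\pi\overline\sigma^2/a^2$. If $\rho\le1$, then $v_2=\overline\sigma^2$, also in the spherical subclass. If $1<\rho<\infty$, the minimax risk over the spherical members of $\mathcal F_2$ is*

$$v_2^{\rm sph}=\frac{a^2}\pi\cdot\frac{m(\rho-1)+2}{(m-2)(\rho-1)+2}<\overline\sigma^2.$$

*It is attained by the estimator of Section 3 based on $\mathcal H=\operatorname{span}\{x_j,\ x_j/r^2\}$. In the whole class,*

$$\frac{\overline\sigma^2}m\le v_2\le\frac{(m-1)\overline\sigma^2+v_2^{\rm sph}}m.$$

*In particular, $v_2>v_2^{\rm sph}$ for large $\rho$.*

*Proof.* For $\rho\le1$ we have $g(r;\overline\sigma)\in\mathcal F_2$. Let $\rho>1$. For a uniformly random plane $L$,

$$\Pr(|\Pi_Lu|\le\varepsilon)=1-(1-\varepsilon^2)^{(m-2)/2}\sim(m-2)\varepsilon^2/2.$$

As in Lemma 1, the restriction at the center implies

$$E\,r^{-2}\ge\kappa:=\frac\pi{(m-2)a^2},$$

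and the two are equivalent for spherical $f$. Put

$$d=m\overline\sigma^2\kappa-1>\frac2{m-2},\qquad\gamma=m-2-\frac2d\in(0,m-2),\qquad\tau=\frac{2\kappa}d.$$

Under the density $f^*\propto r^{-\gamma}e^{-\tau r^2/2}$, the variable $\tau r^2$ is $\chi^2_{m-\gamma}$. Hence $E\,r^{-2}=\kappa$ and $E\,r^2=m\overline\sigma^2$, so $f^*\in\mathcal F_2$. Its score is $\xi=(\gamma/r+\tau r)u$, and under $f^*$,

$$I(f^*)=E|\xi|^2=E\operatorname{div}\xi=(m-2)^2\kappa+4\kappa/d=m/v_2^{\rm sph}.$$

Now (2.2) gives the lower bound in the spherical subclass. Further,

$$2\operatorname{div}\xi-|\xi|^2=\gamma(2m-4-\gamma)r^{-2}+2\tau(m-\gamma)-\tau^2r^2.$$

Over $\mathcal F_2$, the expectation of this function is smallest at $f^*$. By (2.9), $\operatorname{tr}J\ge I(f^*)$ throughout $\mathcal F_2$, so the smallest eigenvalue of $J^{-1}$ is at most $v_2^{\rm sph}$. For spherical $f$ the matrix $J$ is scalar, and in general the other eigenvalues obey (2.8). This proves both upper bounds.

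Finally, the Gaussian with covariance $\operatorname{diag}(\overline\sigma^2,\delta^2,\dots,\delta^2)$, $\delta\le\overline\sigma$, has $f_L(0)\ge1/(2\pi\overline\sigma\delta)$ for every plane $L$. It lies in $\mathcal F_2$ for small $\delta$, and (2.2) gives $v_2\ge\overline\sigma^2/m$. □

## 3. Adaptive minimax procedure

The best weights for the functions in $\mathcal H$ depend on $f$, but they can be estimated from the sample. We use a one-step form of the generalized method of moments (*cf.* Hansen [5]). Minimax corrections of the sample mean under moment restrictions go back to Khas'minskii & Sheverdyaev [8].

For the space (2.11), let $\mathbf h_n=\mathbf h$, with $\mathbf h(0)=0$. For the space of Theorem 2.2, obtain $\mathbf h_n$ by replacing $x_j/r^2$ with $x_j/(r^2+1/n)$. Write $\overline{\mathbf h}(t)=n^{-1}\sum_i\mathbf h_n(\mathbf x_i-t)$.

(i) Compute the sample mean $\overline{\mathbf x}$.

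(ii) Compute $\widehat B=n^{-1}\sum_i\mathbf h_n(\mathbf x_i-\overline{\mathbf x})\,\mathbf h_n(\mathbf x_i-\overline{\mathbf x})^T$.

(iii) Form $\widehat A$ from the columns $\sqrt n\,[\overline{\mathbf h}(\overline{\mathbf x})-\overline{\mathbf h}(\overline{\mathbf x}+e_j/\sqrt n)]$, where $e_1,\dots,e_m$ is the standard basis.

(iv) Put

$$\widehat\theta=\overline{\mathbf x}+(\widehat A^T\widehat B^{-1}\widehat A)^{-1}\widehat A^T\widehat B^{-1}\,\overline{\mathbf h}(\overline{\mathbf x}),$$

or $\widehat\theta=\overline{\mathbf x}$ if an inverse does not exist.

**Proposition 3.** *Let $f$ be centrally symmetric with finite information and variance. For either space (with $m\ge3$ for the second), $\widehat\theta$ is translation equivariant and $\sqrt n(\widehat\theta-\theta)\to N(0,J^{-1})$.*

*Proof.* Equivariance is clear, so let $\theta=0$. Fix $M$, and consider the suprema over $|t|\le M/\sqrt n$ of

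$$\sqrt n\,|\mathbf h_n(\mathbf x-t)-\mathbf h_n(\mathbf x)+\nabla\mathbf h(\mathbf x)t|\qquad\text{and}\qquad|\mathbf h_n(\mathbf x-t)-\mathbf h(\mathbf x)|^2.$$

Both tend to zero for $\mathbf x\ne0$. For the first space they are dominated by a multiple of $r^{-1}+r^2$, by regularity and (2.3). For the second they are dominated by a multiple of $1+r^{-2}$, because $r^2\le(1+M^2)(|\mathbf x-t|^2+1/n)$. Their expectations therefore tend to zero.

The function $\mathbf h_n-\mathbf h$ is odd, so $n^{-1/2}\sum_i(\mathbf h_n-\mathbf h)(\mathbf x_i)\to0$ in mean square. By Markov's inequality and the law of large numbers, uniformly in $|t|\le M/\sqrt n$,

$$\sqrt n\,\overline{\mathbf h}(t)=n^{-1/2}\sum_i\mathbf h(\mathbf x_i)-A\sqrt n\,t+o_P(1),$$

and $n^{-1}\sum_i(\mathbf h_n\mathbf h_n^T)(\mathbf x_i-t)=B+o_P(1)$. Since $\overline{\mathbf x}=O_P(n^{-1/2})$, the matrices $\widehat A$ and $\widehat B$ are consistent, and

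$$\sqrt n\,\widehat\theta=J^{-1}A^TB^{-1}\,n^{-1/2}\sum_i\mathbf h(\mathbf x_i)+o_P(1).$$

The central limit theorem completes the proof. □

The following examples show that neither the $L_p$-norm estimators nor Huber's prescription can replace this procedure.

**Proposition 4.** (i) *For $1<p<2$ and any $k$ and $a$, the supremum of the risk of the $L_p$-norm estimator over the spherical members of $\mathcal F_k$ is*

$$\left(\frac m{m+p-2}\right)^2\overline\sigma^2>\overline\sigma^2.$$

(ii) *In the intermediate zone of Theorem 2.1, the maximum likelihood estimator for $f^*$ is not minimax in $\mathcal F_1$.*

*Proof.* (i) By (2.4) with $h=r^{p-1}u$, and by Jensen's inequality, the risk is

$$\frac{m\,E\,r^{2p-2}}{(m+p-2)^2(E\,r^{p-2})^2}\le\frac{m\,E\,r^2}{(m+p-2)^2}.$$

In (2.7), replace $g(r;\overline\sigma)$ by a spherical density of finite information on a thin shell just inside $r=\sqrt m\,\overline\sigma$. The mixture lies in $\mathcal F_k$ for small $\delta$, whatever $k\ge1$ is. Its narrow component contributes $O(\delta^{k+p-2})=o(1)$ to $E\,r^{p-2}$. The stated value is approached as $\delta$ and the thickness of the shell tend to zero.

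(ii) Here $h=\psi u$, and (2.4) applies because $\psi,\psi'>0$. We have

$$A=E\left[\frac\psi r\,\mathrm{Id}+\frac{Q-\beta}r\,uu^T\right],\qquad B=E\,\psi^2uu^T.$$

At $f^*$ both matrices equal $v_1^{-1}\mathrm{Id}$.

The function $Q/r$ is positive and bounded, and it tends to zero at the origin, whereas $\psi(0)>0$. So it is not a linear combination of $r^{-1}$, $r^2$ and $\psi^2$. Hence some smooth $z(r)$ with compact support in $(0,\infty)$ is orthogonal under $f^*$ to these three functions, but not to $Q/r$. For a symmetric $D\ne0$ with zero trace and a small $\varepsilon>0$, put

$$f=f^*\,[1+\varepsilon z(r)\,u^TDu].$$

The total mass, the covariance matrix and the integrals over hyperplanes through the origin are unchanged, so $f\in\mathcal F_1$. The matrix $B$ is also unchanged, while $A$ changes by a nonzero multiple of $D$. By the strict convexity of $t^{-2}$,

$$\operatorname{tr}\mathbf V=v_1^{-1}\operatorname{tr}A^{-2}>mv_1.\qquad\square$$

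## 4. Concluding remarks

Taking $k=m$ and letting $\overline\sigma\to\infty$ in the proof of Proposition 2 shows that $\inf I(f)=0$ over the spherical densities with $f(0)\ge1/(2a^m)$. For $m\ge2$, the nonparametric class discussed in [11, Section 4] therefore has no least informative density, and every estimator has unbounded risk on it. This does not affect the parametric theorem of [11]. It does show that the gain over the sample mean obtained there depends on the assumed shape of the density.

Three statements summarize what a restriction at the center can achieve without such an assumption.

- It can lower the minimax risk below $\overline\sigma^2$ exactly when $k=1$ or $k=2<m$.
- For spherical densities, it keeps the minimax risk bounded as $\overline\sigma\to\infty$ in the same two cases.
- Without spherical symmetry, it does so only for $k=1$. In that case, dropping the symmetry does not increase the minimax risk at all.

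As in [6, 11], the limit in $n$ is taken before the supremum over $f$, and we claim no finite-sample bound uniform in $f$. The exact value of $v_2$ without spherical symmetry, for $m\ge3$ and $\rho>1$, is left open.
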